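\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE A Short Proof for Robust Linear System Identification\\
Under Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of learning a linear dynamical system from independent
trajectories when the noise has only four moments. Kanakeri and Mitra showed that
the geometric median of several least-squares estimates has an error bound that
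depends logarithmically on the failure probability. We give a self-contained proof
of their theorem that takes about a page. The idea is to cap the error of each
estimate at the target accuracy. The normal equations bound the capped error on
every sample, even one whose empirical covariance is singular, and the capped
errors suffice to control the median. We therefore never invert the empirical
covariance or bound its smallest eigenvalue. For the same algorithm and under the
same assumptions, the proof improves the dimension factor in the error from
$d^{3/2}$ to $d$. It also covers adversarially corrupted trajectories.
\end{abstract}

\section{Introduction}
A controller designed from data is only as reliable as the error bound on the
learned model. Most such bounds assume light-tailed noise, and they can fail when
large disturbances are more frequent than a Gaussian model predicts. Kanakeri and
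Mitra~\cite{KM} addressed this for the system $x_{t+1}=Ax_t+w_t$ in $\R^d$, observed
along $N$ independent trajectories. Their algorithm, \texttt{Robust-SysID}, splits
the trajectories into buckets, runs ordinary least squares (OLS) in each, and
returns the geometric median. Under a fourth-moment assumption, its error scales as
$\sqrt{\log(1/\delta)/N}$ with probability $1-\delta$.

Their analysis writes the error of a bucket as a noise term times the inverse of an
empirical covariance matrix. Most of the effort goes into showing that this matrix
is unlikely to have a small eigenvalue. Yet a median hardly cares how wrong a wrong
estimate is. \emph{Can this insensitivity be used from the start, so that the
inverse never appears?} We show that it can.

\medskip
\noindent\textbf{Related Work.} The closest work is~\cite{KM}, to which the problem,
the algorithm and the theorem are due. Following the Gaussian analysis
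of~\cite{Dean}, its proof whitens the state and proves separate tail bounds for a
``numerator'' and a ``denominator''. The latter rests on an expansion of the matrix
$\E[(x_Tx_T^\top)^2]$ and several trace inequalities. A union bound, a lemma of
Minsker~\cite{Minsker} and Hoeffding's inequality complete the argument. The sequel
on partially observed systems~\cite{KM2} has the same architecture. Heavy-tailed
identification from a single trajectory, which we do not consider, is studied
in~\cite{YangShin}.

Boosting confidence by a median goes back to Nemirovski and Yudin~\cite{NY}.
Minsker~\cite{Minsker} developed it for the geometric median, and Hsu and
Sabato~\cite{HS} for metric spaces, with least squares as a main application. These
works count the buckets on which a good event occurs. For least squares, that event
includes a lower bound on the empirical covariance, for which sharp but deeper
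tools are available~\cite{Oliveira}. Zhou and Tu~\cite{ZhouTu} recently replaced
the usual splitting of the OLS error by a second-order decomposition. They obtain
Frobenius-norm rates governed by the trace of the inverse state covariance, as ours
is. They assume sub-Gaussian noise, and they control small empirical eigenvalues by
a small-ball condition.

\medskip
Our contributions are as follows.

$\bullet$ \textbf{A Proof Without Good Events.} We attach to each bucket one number
in $[0,1]$, its capped error, and prove two deterministic inequalities. The first
bounds this number by the norms of two centered sample means. The second shows that
the median is accurate whenever these numbers average less than $1/2$. The
eigenvalue bound, the whitening, the two tail bounds per bucket, their union bound
and the appeal to Minsker's lemma all drop out. A scalar count replaces the matrix
expansion and the trace inequalities.

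$\bullet$ \textbf{A Sharper Bound.} The proof gives explicit constants and controls
the Frobenius norm. It replaces the factor $d^{3/2}$ of~\cite{KM} by at most $d$,
with or without adversarial corruptions.

Several ingredients are borrowed. Additivity of variance in the Frobenius norm is
used in~\cite{KM}. The count in Lemma~\ref{lem:moment} is the classical one behind
Khintchine's inequality, and~\eqref{eq:fixed} is a standard perturbation identity
for linear equations. Lemma~\ref{lem:median} is a variant of the usual
triangle-inequality argument for the robustness of the geometric
median~\cite{LR,Minsker}, and~\eqref{eq:tail} is the exponential-moment argument
of~\cite{Hoeffding}. What we add is the use of the capped error to pass directly
from the normal equations to the median.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $w(k)$ for the $k$-th
coordinate of $w$. The Euclidean and spectral norms are both written $\norm{\cdot}$,
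and the Frobenius norm is $\norm{\cdot}_F$. Logarithms are natural.

\section{Problem Formulation}
Let $A\in\R^{d\times d}$ be unknown, and let
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+w_t,\qquad x_0=0.
\end{equation}
The noise vectors $w_t$ are i.i.d.\ with mean zero, and for some
$\sigma,\tilde\sigma>0$,
\begin{equation}\label{eq:noise}
\E[w_tw_t^\top]=\sigma^2I,\qquad \E[w_t(k)^4]=\tilde\sigma^4
\quad\text{for all }k\in[d].
\end{equation}

\noindent\textbf{Data Collection.} We observe $N$ independent copies
$(x_t^{(i)})_{1\le t\le T+1}$, $i\in[N]$, of this process. Define
\[
G_T=\sum_{t=0}^{T-1}A^t(A^t)^\top,\qquad
C_A=\left(\frac{\sum_{t=0}^{T-1}\norm{A^t}^2}{\lambda_{\min}(G_T)}\right)^2,\qquad
C_w=\frac{\tilde\sigma^4}{\sigma^4}.
\]
The state $x_T=\sum_{t=0}^{T-1}A^tw_{T-1-t}$ is independent of $w_T$. Its covariance
$\Sigma=\sigma^2G_T$ is invertible, since $G_T\succeq I$. Our target is the main
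theorem of Kanakeri and Mitra~\cite[Theorem~2]{KM}.

\begin{problem}\label{prob}
Let $\hat A$ be the output of \texttt{Robust-SysID} with $K$ buckets of size $M$,
where $N=MK$. Find universal constants $C,c_1,c_2$ such that, if
$K=\lceil c_1\log(1/\delta)\rceil$ and $M\ge c_2d^2C_AC_w$, then with probability
at least $1-\delta$,
\begin{equation}\label{eq:target}
\norm{\hat A-A}\le C\,d^{3/2}\sqrt{\frac{\log(1/\delta)}{N\lambda_{\min}(G_T)}}.
\end{equation}
\end{problem}

We make two comments on this statement.
\begin{enumerate}
\item The matrix $A$ may be unstable. The noise may have atoms and dependent
coordinates, so the empirical covariance of a bucket can be singular with positive
probability.

\item The form~\eqref{eq:target} tacitly takes $\delta$ bounded away from $1$, since
the last step of its proof in~\cite{KM} replaces $K$ by a multiple of
$\log(1/\delta)$. This convention is necessary. For $d=T=1$, uniform $\pm1$ noise,
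$K=1$ and $N$ odd, the error is always at least $1/N$, whereas the right side
of~\eqref{eq:target} vanishes as $\delta\to1$. We prove a bound in terms of $K$ for
every $\delta\in(0,1)$ and then convert it.
\end{enumerate}

\section{Robust System Identification Algorithm}
We analyze \texttt{Robust-SysID} as it was defined in~\cite{KM}.

\textbf{Step 1: Bucketing.} Fix a partition of $[N]$ into sets $\B_1,\dots,\B_K$ of
size $M$.

\textbf{Step 2: Local Estimation per Bucket.} For each $j\in[K]$, compute
\begin{equation}\label{eq:ols}
\hat A_j\in\argmin_{\theta\in\R^{d\times d}}\sum_{i\in\B_j}
\norm{x_{T+1}^{(i)}-\theta x_T^{(i)}}^2 .
\end{equation}

\textbf{Step 3: Boosting.} Return a geometric median
\begin{equation}\label{eq:median}
\hat A\in\argmin_{\theta\in\R^{d\times d}}\sum_{j\in[K]}\norm{\theta-\hat A_j}_F .
\end{equation}
Ties in each minimization may be broken by any measurable function of its own
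inputs. In particular, $\hat A_1,\dots,\hat A_K$ are independent.

\section{Warm Up: The Scalar Case}
This section only illustrates the idea; nothing later depends on it. For $d=1$,
write $a$ for $A$ and $g_T$ for $G_T$. Since $C_A=1$, Theorem~\ref{thm:main} below
specializes as follows.

\begin{theorem}\label{thm:scalar}
Let $d=1$, $\delta\in(0,1)$, $K=\lceil8\log(1/\delta)\rceil$, $M\ge192\,C_w$ and
$N=MK$. Then $|\hat a-a|\le8\sqrt{K/(Ng_T)}$ with probability at least $1-\delta$.
\end{theorem}

\noindent\textbf{Discussion.} The error $\Delta=\hat a_j-a$ of a bucket satisfies
$\Delta\sum_i(x_T^{(i)})^2=\sum_iw_T^{(i)}x_T^{(i)}$. Dividing by
$\sum_i(x_T^{(i)})^2$ would force us to show that this sum is rarely small. We
divide by its \emph{expectation} instead. This gives $\Delta=u+\Delta v$, where $u$
and $v$ are averages of i.i.d.\ centered variables. We do not solve for $\Delta$.
For any $r>0$, dividing $|\Delta|\le|u|+|\Delta||v|$ by $\max\{|\Delta|,r\}$ gives
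\[
\min\{1,|\Delta|/r\}\le|u|/r+|v| .
\]
This holds on every sample, even if all the states in the bucket are zero. The mean
of the right side is bounded by computing two variances. The same lines work for
matrices.

\section{The Vector Case}

\begin{theorem}\label{thm:main}(\textbf{Main Result})
Assume~\eqref{eq:system} and~\eqref{eq:noise}. Let $\delta\in(0,1)$,
$K=\lceil8\log(1/\delta)\rceil$, $M\ge192\,d^2C_AC_w$ and $N=MK$. With probability
at least $1-\delta$, the output of \texttt{Robust-SysID} satisfies
\begin{equation}\label{eq:main}
\norm{\hat A-A}_F\le r:=8\sqrt{\frac{K\,d\,\tr(G_T^{-1})}{N}} .
\end{equation}
\end{theorem}

\noindent\textbf{Discussion.} We have $\norm{\cdot}\le\norm{\cdot}_F$ and
$\tr(G_T^{-1})\le d/\lambda_{\min}(G_T)$. For $\delta\le1/2$ we also have
$K\le9.5\log(1/\delta)$, so~\eqref{eq:main} gives
\[
\norm{\hat A-A}\le25\,d\,\sqrt{\frac{\log(1/\delta)}{N\lambda_{\min}(G_T)}} .
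\]
Replacing $1/2$ by any other number below $1$ changes only the constant $25$. This
solves Problem~\ref{prob} with a factor $\sqrt d$ to spare. That factor is saved
simply by staying in the Frobenius norm throughout.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Define the error and the
\emph{capped error} of bucket $j$ by
\[
e_j=\norm{\hat A_j-A}_F,\qquad Y_j=\min\{1,e_j/r\}=\frac{e_j}{\max\{e_j,r\}} .
\]
We show that each $Y_j$ has mean at most $1/4$, while~\eqref{eq:main} can fail only
if their average reaches $1/2$. We first need one moment bound.

\begin{lemma}\label{lem:moment}(\textbf{Fourth moment of the state})
$\E\norm{x_T}^4\le3d^2\tilde\sigma^4\big(\sum_{t=0}^{T-1}\norm{A^t}^2\big)^2$.
\end{lemma}
\begin{proof}
Write $x_T=\sum_{t=0}^{T-1}\xi_t$, where the $\xi_t=A^tw_{T-1-t}$ are independent
and centered. Since $\norm{w}^4\le d\sum_kw(k)^4$, we have
$\E\norm{\xi_t}^4\le b_t^4$ with $b_t=\sqrt d\,\tilde\sigma\norm{A^t}$. In the
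expansion
\[
\E\norm{x_T}^4=\sum_{p,q,s,t}\E\big[(\xi_p^\top\xi_q)(\xi_s^\top\xi_t)\big],
\]
each term is at most $b_pb_qb_sb_t$ by H\"older's inequality, and it vanishes if some
index occurs exactly once. In every other term, the four indices form two equal
pairs, possibly with the same value. There are three ways to pair four positions,
and each contributes at most $(\sum_tb_t^2)^2$.
\end{proof}

\begin{lemma}\label{lem:bucket}(\textbf{Capped error of a bucket})
If $M\ge192\,d^2C_AC_w$, then $\E[Y_j]\le1/4$ for each $j\in[K]$.
\end{lemma}
\begin{proof}
Put $\Delta=\hat A_j-A$, and drop the time index $T$ from $x_T^{(i)}$ and
$w_T^{(i)}$. Every minimizer in~\eqref{eq:ols} satisfies the normal equations
$\sum_{i\in\B_j}(w^{(i)}-\Delta x^{(i)})x^{(i)\top}=0$. Multiply on the right by
$\Sigma^{-1}/M$ and add $\Delta$ to both sides to get
\begin{equation}\label{eq:fixed}
\Delta=U+\Delta V,\qquad
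U=\frac1M\sum_{i\in\B_j}w^{(i)}x^{(i)\top}\Sigma^{-1},\qquad
V=\frac1M\sum_{i\in\B_j}\big(I-x^{(i)}x^{(i)\top}\Sigma^{-1}\big).
\end{equation}
Hence $e_j\le\norm{U}_F+e_j\norm{V}_F$. Dividing by $\max\{e_j,r\}$ gives
\begin{equation}\label{eq:key}
Y_j\le\norm{U}_F/r+\norm{V}_F .
\end{equation}
Both $U$ and $V$ are averages of $M$ i.i.d.\ centered matrices. Adding variances
entry by entry, and bounding a variance by a second moment, we obtain
\begin{align*}
\E\norm{U}_F^2&=\frac{\E\norm{w_T}^2\;\E\norm{\Sigma^{-1}x_T}^2}{M}
=\frac{d\,\tr(G_T^{-1})}{M}=\frac{r^2}{64},\\
\E\norm{V}_F^2&\le\frac{\E\norm{x_Tx_T^\top\Sigma^{-1}}_F^2}{M}
\le\frac{\E\norm{x_T}^4}{M\sigma^4\lambda_{\min}(G_T)^2}
\le\frac{3d^2C_AC_w}{M}\le\frac1{64}.
\end{align*}
The first line uses the independence of $w_T$ and $x_T$, and the second uses
Lemma~\ref{lem:moment}. By Jensen's inequality, each term on the right
of~\eqref{eq:key} has mean at most $1/8$.
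\end{proof}

\begin{lemma}\label{lem:median}(\textbf{Capped errors control the median})
Let $\hat A_1,\dots,\hat A_K$ be arbitrary matrices, and let $\hat A$
satisfy~\eqref{eq:median}. If $\norm{\hat A-A}_F>r$, then $\sum_jY_j\ge K/2$.
\end{lemma}
\begin{proof}
Let $D=\norm{\hat A-A}_F$. Compare $\hat A$ with $\theta=A$ in~\eqref{eq:median},
and apply the triangle inequality:
\[
\sum_je_j\ge\sum_j\norm{\hat A-\hat A_j}_F\ge\sum_j|D-e_j|
=KD+\sum_je_j-2\sum_j\min\{D,e_j\}.
\]
Thus $K/2\le\sum_j\min\{1,e_j/D\}$, and this is at most $\sum_jY_j$ because $D>r$.
\end{proof}

\noindent\textbf{The Role of Boosting.} By convexity, $3^y\le1+2y$ on $[0,1]$, so
Lemma~\ref{lem:bucket} gives $\E[3^{Y_j}]\le3/2$. The $Y_j$ are independent. For
every $m\ge0$, Markov's inequality therefore yields
\begin{equation}\label{eq:tail}
\Prob\Big(\sum_jY_j\ge K/2-m\Big)\le3^{m-K/2}(3/2)^K=3^m(3/4)^{K/2}\le3^me^{-K/8}.
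\end{equation}
Taking $m=0$ and using Lemma~\ref{lem:median}, we conclude that
$\Prob(\norm{\hat A-A}_F>r)\le e^{-K/8}\le\delta$. This proves
Theorem~\ref{thm:main}.\qed

\section{System Identification under Adversarial Corruptions}
Suppose now that an adversary inspects all the data and then replaces at most
$\eta N$ trajectories by arbitrary ones. The same argument gives the following
counterpart of~\cite[Theorem~3]{KM}.

\begin{theorem}\label{thm:corrupt}(\textbf{Corrupted trajectories})
Let $\delta\in(0,1)$, $K=\lceil8\log(1/\delta)+9\eta N\rceil$,
$M\ge192\,d^2C_AC_w$ and $N=MK$. With probability at least $1-\delta$, the output
of \texttt{Robust-SysID} on the corrupted data satisfies~\eqref{eq:main}. For
$\delta\le1/2$, this implies
\[
\norm{\hat A-A}\le\frac{25\,d}{\sqrt{\lambda_{\min}(G_T)}}
\left(\sqrt{\frac{\log(1/\delta)}{N}}+\sqrt{\eta}\right).
\]
\end{theorem}

\noindent\textbf{Discussion.} The hypotheses force $\eta\le1/(9M)$. Thus the
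tolerated fraction of outliers is of order $1/(d^2C_AC_w)$, as in~\cite{KM}.

\begin{proof}
Let $Y_j$ and $Y_j'$ be the capped errors before and after corruption. They lie in
$[0,1]$ and differ for at most $\eta N$ buckets. If~\eqref{eq:main} fails, then
Lemma~\ref{lem:median} gives $\sum_jY_j'\ge K/2$, and so
$\sum_jY_j\ge K/2-\eta N$. This last event involves only the clean data.
By~\eqref{eq:tail}, its probability is at most $3^{\eta N}e^{-K/8}\le\delta$, since
$\log3<9/8$. The second claim follows from $K\le9.5\log(1/\delta)+9\eta N$.
\end{proof}

\section{Conclusion}
The guarantee for \texttt{Robust-SysID} follows from two deterministic facts: the
normal equations bound the capped error of each bucket, and the capped errors
control the geometric median. The dynamics enter only through the second and fourth
moments of $x_T$. We leave two questions from~\cite{KM} unanswered.
\begin{enumerate}
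\item In the spectral norm, our bound is still a factor $\sqrt d$ above the Gaussian
rate of~\cite{Dean}. Can any estimator close this gap under~\eqref{eq:noise}?
\item What can be proved from a single, possibly unstable, trajectory?
Inequality~\eqref{eq:key} and Lemma~\ref{lem:median} use no independence, but the
variance computations and~\eqref{eq:tail} do.
\end{enumerate}

\end{document}
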